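# Safe Skills and Safe Scales in the Contest Game for Crowdsourcing Reviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contest game for crowdsourcing reviews with a single proposal, proportional allocation and product costs. Each of $n\ge 2$ players picks an effort from a common *scale* $0\le f_1<\dots<f_Q$. She receives a share of a unit prize proportional to her effort, and her cost is her effort times her *skill* $s_i>0$. A pure Nash equilibrium need not exist. Call a skill vector *safe* if one exists for every scale, and call a scale *safe* if one exists for every skill vector. We determine both classes exactly.

- A skill vector is safe if and only if
$$\frac{\max_i s_i}{\min_i s_i}\ \le\ \rho_n:=\frac{n^2-n-1}{(n-1)^2}.$$
- A scale is safe for $n$ players if and only if $f_{Q-1}f_Q\le (n-1)f_1\big((n-2)f_1+f_2\big)$.
- Under either condition, one algorithm computes a pure Nash equilibrium with $O(nQ\log(nQ))$ arithmetic operations. In contrast, with $Q$ part of the input and numbers written in binary, deciding existence is $\mathcal{NP}$-complete, even if both inequalities hold up to a factor $1+2^{-n}$. This proves a conjecture of Mavronicolas and Spirakis.

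## 1 Introduction

An agency that crowdsources reviews makes two decisions. It recruits a pool of reviewers, and it fixes a scale on which their work is graded and paid. The two are seldom decided together: a pool may serve under several scales, and a scale may be published before anybody has signed up. So the agency would like each decision to guarantee a stable outcome on its own.

In the contest game of Mavronicolas and Spirakis [11], which extends a game of Birmpas *et al.* [3], stability means a pure Nash equilibrium. For proportional allocation, [11] contrasts *anonymous* players, whose skills are equal, with *arbitrary* players, for whom an equilibrium may fail to exist. We locate the boundary between the two cases.

### 1.1 The Contest Game with Proportional Allocation

There are $n\ge2$ *players*; throughout, $k:=n-1$. Player $i$ has a *skill* $s_i>0$ and chooses a *quality* $q_i\in[Q]$, where $Q\ge2$. Quality $q$ requires the *effort* $f_q$, and the vector $0\le f_1<\dots<f_Q$ is the *scale*. Participation is *voluntary* if $f_1=0$ and *mandatory* otherwise. In the quality vector $\mathbf q$, the utility of player $i$ is
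$$U_i(\mathbf q)=\frac{f_{q_i}}{T}-s_if_{q_i},\qquad\text{where } T=\sum_{j\in[n]}f_{q_j}.$$
The first term is her *payment*, taken to be $0$ if $T=0$. The second is her *cost*; as in [3, 11], a larger skill means a larger cost. We say that she *pays* the effort $f_{q_i}$ and *faces* $T-f_{q_i}$. A *pure Nash equilibrium* is a quality vector in which every player plays a best-response.

The *value* of player $i$ is $v_i=1/s_i$. Multiplying all efforts and all values by the same positive constant leaves the utilities unchanged; we call this *rescaling*. The *spread* of the skill vector is
$$\sigma=\frac{\max_i s_i}{\min_i s_i}=\frac{\max_i v_i}{\min_i v_i}.$$

A skill vector is *safe* if the game has a pure Nash equilibrium for every $Q$ and every scale. A scale is *safe for $n$ players* if the game has one for every vector of $n$ skills. Set
$$\rho_n=\frac{n^2-n-1}{(n-1)^2}=1+\frac{k-1}{k^2}.$$

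### 1.2 Results

*How far from anonymous may the players be before some scale leaves them without a pure Nash equilibrium? Which scales are immune to every choice of skills? How hard is it to decide existence once these guarantees lapse?* We answer the three questions for the game of Section 1.1.

- A skill vector is safe if and only if $\sigma\le\rho_n$ (Theorem 4). So safety depends on the two extreme skills alone. For $n=2,3,4,5$, the threshold is $1,\ \frac54,\ \frac{11}{9},\ \frac{19}{16}$. It peaks at three players and then decreases to $1$, so larger pools tolerate *less* diversity. If only three-quality scales with voluntary participation are allowed, the threshold is $n/(n-1)$ (Corollary 6).

- A scale is safe for $n$ players if and only if $f_{Q-1}f_Q\le(n-1)f_1((n-2)f_1+f_2)$ (Theorem 7). Here larger pools help: under mandatory participation, every scale is safe for large $n$. For example, $(1,2,\dots,Q)$ is safe if and only if $n\ge Q$. Under voluntary participation, no scale with $Q\ge3$ is safe.

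- Under either condition, a greedy algorithm finds an equilibrium. Just beyond both conditions, deciding existence is $\mathcal{NP}$-complete, for $Q$ part of the input and numbers in binary (Theorem 8).

The main tool is the *Obstruction Lemma* (Lemma 3). It shows that the algorithm can fail in only one way. The player with the highest value moves up one quality, the others retreat, and they retreat far enough that she regrets her move.

### 1.3 Related Work and Comparison

Mavronicolas and Spirakis [11, Proposition 4] give two-player games with no pure Nash equilibrium on the scales $(1,\dots,Q)$, $Q\ge3$. They conjecture that deciding existence is $\mathcal{NP}$-complete [11, Open Problem 5], which Theorem 8 confirms. Their positive results for proportional allocation cover anonymous players and players whose skills are all large.

Their treatment of anonymous players rests on the claim that improving moves only lower the quality [11, Lemma 9]. This claim needs efforts to be large relative to the prize. With two unit skills and the scale $(\frac1{10},\frac14)$, a player gains by leaving the lowest quality. We do not use these results; Theorem 4 gives existence for anonymous players on every scale.

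Birmpas *et al.* [3, Theorem 1] state that an equilibrium always exists on the scales $(0,1,\alpha)$, $\alpha\ge2$. This statement needs a restriction on the skills. When their time constraint is slack, the scale $(0,1,3)$ with skills $\frac1{10}$ and $\frac13$ has no equilibrium, by Lemma 5. Corollary 6 gives the exact restriction under which all such three-quality scales have one.

Klunover and Morgan [8] prove existence for two identical players with an essentially arbitrary common set of efforts. They also give a counterexample for two unequal players. For finite scales and linear costs, their existence theorem corresponds to the positive half of Theorem 4 at $n=2$.

Bilò *et al.* [2] study mixed equilibria of the present game, and use concavity to show that supports consist of at most two consecutive qualities. The same concavity underlies Lemma 1. Bichler, Ghosh and Sahitaj [1] give approximation schemes for mixed equilibria, and prove $\mathcal{PPAD}$-hardness for nonconvex costs. They also compute an exact, possibly mixed, equilibrium for convex costs when efforts range over full integer intervals. Our algorithm allows arbitrary gaps in the scale, and returns a pure equilibrium under either of our conditions.

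He *et al.* [7] prove $\mathcal{NP}$-completeness of pure equilibrium existence for continuous Tullock contests with elasticities in $(1,2]$. Our reduction shares with theirs the idea that a player may have two consistent choices at the same total effort. Here, though, returns are constant, the scale is common and the players are almost identical.

The observation that the favorite in a contest reacts to her rivals in the opposite direction from an underdog goes back to Dixit [4]. Aggregative games with nonincreasing best-responses have pure equilibria [5, 9, 12]. The inner loop of our algorithm is a discrete relative of Novshek's construction [12]. These theorems do not apply directly to our game, whose best-responses need not be monotone. To our knowledge, neither safe skill vectors nor safe scales have been characterized before.

## 2 Thresholds and a Greedy Algorithm

### 2.1 Thresholds

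For $q\in[Q-1]$, put $d_q=f_{q+1}-f_q$ and define the *threshold*
$$H_q(y)=y+f_q+f_{q+1}+\frac{f_qf_{q+1}}{y}=\frac{(y+f_q)(y+f_{q+1})}{y}.$$
At $y=0$, use the first expression, with $0/0=0$ and $x/0=\infty$ for $x>0$. Set $H_0=0$ and $H_Q=\infty$. It is useful to express the threshold also in terms of the total effort $T$ when the player is at the upper quality:
$$G_q(T)=H_q(T-f_{q+1})=T\left(1+\frac{f_q}{T-f_{q+1}}\right).$$

**Lemma 1.** *The following hold.*

1. *If player $i$ faces $y$, then moving from $q$ to $q+1$ changes her utility by $d_q\big(1/H_q(y)-1/v_i\big)$. Quality $q$ is a best-response if and only if $H_{q-1}(y)\le v_i\le H_q(y)$.*
2. *For $q\in[Q-1]$, $H_q$ is convex. It strictly decreases up to $y=\sqrt{f_qf_{q+1}}$, where it equals $(\sqrt{f_q}+\sqrt{f_{q+1}})^2$, and strictly increases afterwards. For $y<y'$, we have $H_q(y)>H_q(y')$ if and only if $yy'<f_qf_{q+1}$.*
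3. *$G_q(T)$ strictly increases in $T$ for $T\ge2f_{q+1}$. If $q<q'$ and $T\ge 2f_{q'+1}$, then $G_q(T)<G_{q'}(T)$.*

*Proof.* For $y>0$, the payment changes by $d_qy/((y+f_q)(y+f_{q+1}))=d_q/H_q(y)$. The case $y=0$ arises only if $f_1=0$. Then the change is $1$ for $q=1$ and $0$ for $q>1$, in agreement with our convention. Since $H_q(y)$ is nondecreasing in $q$, utility is unimodal in the quality. This gives (1).

Part (2) follows from the definition and the identity
$$H_q(y')-H_q(y)=(y'-y)\left(1-\frac{f_qf_{q+1}}{yy'}\right),$$
the case $y=0$ being immediate. Part (3) follows from (2) and the formula for $G_q$. ∎

### 2.2 The Algorithm

Number the players so that $v_1\ge\dots\ge v_n$, and call players $2,\dots,n$ the *rivals*. A *step* is a pair $(j,q)$ of a rival $j$ and a quality $q<Q$; it stands for the move of $j$ from $q$ to $q+1$. Its *limit* $r(j,q)$ is the largest $T\ge2f_{q+1}$ with $G_q(T)\le v_j$, or $0$ if there is no such $T$. By Lemma 1(3),
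$$\text{for } T\ge2f_{q+1}:\qquad T\le r(j,q)\iff G_q(T)\le v_j. \tag{1}$$
By the same lemma, $r(j,q)$ is nonincreasing in both $j$ and $q$.

Sort the steps by nonincreasing limit, breaking ties lexicographically. Then $(j,q)$ precedes every other step $(j',q')$ with $j'\ge j$ and $q'\ge q$. This order is fixed once and for all.

> **Run($m$)**, for $m\in[Q]$. Fix player 1 at quality $m$ and start all rivals at quality 1. Scan the steps $(j,q)$ with $q<m$ in order. If $j$ is at quality $q$ and the current total effort $T$ satisfies $T+d_q\le r(j,q)$, *accept* the step and move $j$ to $q+1$. Otherwise *reject* it.

Let $y_m$ be the total effort of the rivals at the end of Run($m$).

**Lemma 2.** *In Run($m$):*

1. *At all times, $q_2\ge q_3\ge\dots\ge q_n$.*
2. *If rival $j$ ends at quality $q$, facing $y$, then $H_{q-1}(y)\le v_j$. If $q<m$, then also $v_j<H_q(y)$.*

*Proof.* Suppose $j$ is at quality $q$ at some time after $(j,q)$ was scanned. Since $(j,q-1)$ precedes $(j,q)$ when $q\ge2$, she was already at $q$ during that scan. So the step was rejected for exceeding its limit. Totals only grow, so the current total $T$ satisfies
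$$T+d_q>r(j,q). \tag{2}$$

Part (1) could first be violated only by accepting a step $(j',q)$ while some $j<j'$ is at $q$. But $(j,q)$ was scanned earlier, so (2) gives $T+d_q>r(j,q)\ge r(j',q)$, and $(j',q)$ is rejected.

For part (2), let $T$ be the final total. If $q\ge2$, then $T$ is at most the limit of the last accepted step, which is at most $r(j,q-1)$. Also $T\ge f_m+f_q\ge2f_q$. So (1) gives $H_{q-1}(y)=G_{q-1}(T)\le v_j$. If $q<m$, then (2) holds and $T+d_q\ge f_m+f_{q+1}\ge 2f_{q+1}$. So (1) gives $H_q(y)=G_q(T+d_q)>v_j$. ∎

Call $m\in[Q]$ *low* if $v_1>H_m(y_m)$, and declare $0$ to be low. Note that $Q$ is not low.

> **Algorithm Ascent.** By binary search, find $m\in[Q]$ such that $m-1$ is low and $m$ is not. If $H_{m-1}(y_m)\le v_1$, output the outcome of Run($m$). Otherwise *fail*.

Any output is a pure Nash equilibrium. Player 1 and the rivals below quality $m$ play best-responses by Lemmas 1 and 2. A rival $j$ at quality $m$ faces $y_m$, and $H_{m-1}(y_m)\le v_j\le v_1\le H_m(y_m)$.

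The limits are roots of quadratic equations, so two of them can be compared exactly with $O(1)$ rational operations. One sort and $O(\log Q)$ runs take $O(nQ\log(nQ))$ operations.

**Lemma 3 (Obstruction Lemma).** *Suppose Ascent fails at $m$. Put $a=f_{m-1}$, $b=f_m$ and $t=y_{m-1}$. Then there is a first step $e=(j,q)$ that is accepted in exactly one of Run($m-1$) and Run($m$), and $q\le m-2$. If $Z$ is the total effort of the rivals just before $e$, which is the same in both runs, then*
$$r(e)<b+t,\qquad Z+d_q\le t\le ka,\qquad Zt<ab,\qquad v_1>\frac{(t+a)(t+b)}{t}.$$

*Proof.* Failure implies $m\ge2$. Write $H=H_{m-1}$ and $z=y_m$. Since $m-1$ is low and Ascent fails,
$$H(t)<v_1<H(z).$$
No rival ends Run($m$) at quality $m$: she would face $z$, and Lemma 2(2) would give $H(z)\le v_1$. So neither run accepts a step with second coordinate $m-1$. Since $t\ne z$, the step $e$ exists, and $q\le m-2$.

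Since $a<b$, it is Run($m-1$) that accepts $e$, and
$$a+Z+d_q\le r(e)<b+Z+d_q.$$
Thus $t\ge Z+d_q$ and $r(e)<b+t$. No rival pays more than $a$ in Run($m-1$), so $t\le ka$.

We claim that $z<Z+d_q$. If Run($m$) accepts no step after $e$, then $z=Z$. Otherwise, $b+z$ is at most the limit of the last accepted step, so $b+z\le r(e)<b+Z+d_q$.

Hence $Z\le z<t$. Since $H(z)>H(t)$, Lemma 1(2) gives $Zt\le zt<ab$. The last claim is the inequality $v_1>H(t)$. ∎

## 3 Safe Skill Vectors

Our first characterization is:

**Theorem 4.** *A vector of $n$ skills is safe if and only if $\sigma\le\rho_n$. More precisely:*

1. *If $\sigma\le\rho_n$, then Ascent outputs a pure Nash equilibrium for every scale.*
2. *If $\sigma>\rho_n$, then there is no pure Nash equilibrium for some scale with three qualities and mandatory participation. The same holds for some scale with four qualities and voluntary participation.*

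### 3.1 Small Spread

*Proof of Theorem 4(1).* Suppose Ascent fails; we prove that $\sigma>\rho_n$. Use the notation of Lemma 3. Since $m\ge3$, we have $a>0$, and we rescale so that $a=1$. Then
$$b>1,\qquad Z<t\le k,\qquad Zt<b,\qquad v_1>\frac{(t+1)(t+b)}{t}.$$
Let $p$ be the quality of player $n$ just before $e$, and put $c=f_p$. By Lemma 2(1), $p\le q$ and $Z\ge kc$. Moreover, $f_{p+1}\le f_{q+1}\le1$. We shall use the elementary bounds $\rho_n\le 2k/(k+1)$ and $\rho_n\le 5/4$.

**Case 1: the step $(n,p)$ does not precede $e$.** Put $R=b+t$. Then $r(n,p)\le r(e)<R$. Also $R\ge2f_{p+1}$, since $b>f_{p+1}$ and $t\ge Z+d_q\ge f_{q+1}$. So (1) gives
$$v_n<G_p(R)\le R(1+\theta),\qquad\text{where }\theta=\frac{c}{b+t-1}.$$
Since $v_1>R(1+1/t)$,
$$\sigma>\frac{1+1/t}{1+\theta}. \tag{3}$$

- Let $t\le1$. Then $\theta\le c/t\le1/k$, so $\sigma>2k/(k+1)\ge\rho_n$.

- Let $t>1$. From $b>kct$ and $c\le1$ we get $b+t-1\ge c\big((k+1)t-1\big)$. Hence $\theta\le1/((k+1)t-1)$. With $u=1/t\in[1/k,1]$, (3) yields
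$$\sigma>(1+u)\left(1-\frac{u}{k+1}\right).$$
The right-hand side is concave in $u$. It equals $\rho_n$ at $u=1/k$ and $2k/(k+1)$ at $u=1$. So $\sigma>\rho_n$.

**Case 2: the step $(n,p)$ precedes $e$.** Then $(n,p)$ was rejected in both runs, so player $n$ ends Run($m-1$) at quality $p<m-1$. Further, $q>p$, since $(n,p)$ precedes no step $(j,p)$. So $j\ne n$ and $k\ge2$, and
$$Z\ge(k-1)c+f_{p+1}\ge2c+d_p.$$
Let $T=1+t$ be the final total of Run($m-1$). By Lemma 2(2) and $Z<T$,
$$v_n<H_p(T-c)=T\left(1+\frac{c+d_p}{T-c}\right)\le T\left(1+\frac{Z-c}{T-c}\right)\le T\left(1+\frac ZT\right).$$
Put $\mu=b/t$. Since $v_1>T(1+\mu)$,
$$\sigma>\frac{1+\mu}{1+Z/(1+t)}.$$

- Let $t\le1$. Then $\mu>1$ and $Z/(1+t)<1/2$, so $\sigma>4/3>\rho_n$.

- Let $t>1$. We have $Z<\mu$ and $\mu>1/t$. The fraction $(1+\mu)/(1+\mu/(1+t))$ increases with $\mu$, so
$$\sigma>\frac{1+1/t}{1+1/(t^2+t)}=1+\frac{t}{t^2+t+1}\ge1+\frac{k}{k^2+k+1}>1+\frac{k-1}{k^2}.$$
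Here the middle inequality uses $1<t\le k$, and the last one is $k^3>k^3-1$.

In all cases, $\sigma>\rho_n$. ∎

### 3.2 Large Spread

The next lemma constrains only the two extreme values.

**Lemma 5.** *Let $0\le c<1$ and $b>k^2$, and put $H(y)=(y+1)(y+b)/y$, with $H(0)=\infty$. Consider the scale $(c,1,b)$ or, if $c>0$, the scale $(0,c,1,b)$. There is no pure Nash equilibrium if the values $v_1\ge\dots\ge v_n$ satisfy*
$$H(k)<v_1<H(k-1+c)\qquad\text{and}\qquad\frac{(k+1)(k+c)}{k}<v_n<\frac{(b+k)(b+k-1+c)}{b+k-1}.$$

*Proof.* $H$ is the threshold between the efforts $1$ and $b$. It strictly decreases on $[0,k]$, since $k<\sqrt b$. Moreover,
$$v_n<\frac{(b+k)^2}{b+k-1}<b+k+2<b+1+2\sqrt b=\min H.$$
So $b$ is never a best-response for player $n$. Suppose there is an equilibrium, and count the players who pay $b$.

- *No player pays $b$.* Then everybody faces at most $k$. A player paying $0$ has threshold at most $k+1$ if $c=0$, and at most $k+c$ if $c>0$. This is below $v_n$, so nobody pays $0$. If $c>0$, a player paying $c$ faces some $y\in[kc,k]$. By convexity, her threshold $(y+c)(y+1)/y$ is at most
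$$\frac{k+1}{k}\max\{kc+1,\ k+c\}=\frac{(k+1)(k+c)}{k}<v_n.$$
So everybody pays $1$. But then player 1 moves up, since $v_1>H(k)$.

- *Exactly one player pays $b$.* Suppose all the others pay $1$. Then player $n$ faces $b+k-1$ and moves down, by the upper bound on $v_n$. Otherwise, the player paying $b$ faces some $y\le k-1+c$. She moves down, since $H(y)\ge H(k-1+c)>v_1$.

- *At least two players pay $b$.* Neither of them is player $n$, so $k\ge2$. Each of them faces some $y\ge b$, and
$$H(y)\ge H(b)=H(1)\ge H(k-1+c)>v_1.$$
So she moves down.

Each case is a contradiction. ∎

*Proof of Theorem 4(2).* For $b\ge k^2$, define
$$L(b)=\frac{(k+1)(b+k-1)}{k(b+k)},\qquad M(b)=\frac{b+k}{k+1}.$$
Then $L(k^2)=\rho_n$ and $M(k^2)=k$. Also $L(b)<M(b)$ for $b>1$, since $(x+1)^2/x$ is larger at $x=b+k-1$ than at $x=k$.

If $\sigma\le k$, let $b_0=k^2$. Otherwise, let $b_0>k^2$ solve $M(b_0)=\sigma$. In both cases, $L(b_0)<\sigma\le M(b_0)$. So some $b>b_0$ satisfies $L(b)<\sigma<M(b)$. Since $H(k)=(k+1)(b+k)/k$, this says that
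$$\frac{(k+1)^2}{k}<\frac{H(k)}{\sigma}<\frac{(b+k)^2}{b+k-1}.$$

Choose $c\in(0,1)$ so close to $1$ that $H(k)/\sigma$ lies in the open interval that Lemma 5 prescribes for $v_n$. Then choose $w\in(H(k),H(k-1+c))$ so close to $H(k)$ that $w/\sigma$ lies in that interval too. Multiply both scales of Lemma 5 by $v_1/w$. After rescaling, the extreme values are $w$ and $w/\sigma$, and Lemma 5 applies. ∎

### 3.3 Three Qualities and Voluntary Participation

The same arguments settle the scales considered in [3].

**Corollary 6.** *A vector of $n$ skills admits a pure Nash equilibrium for every scale of the form $(0,f_2,f_3)$ if and only if $\sigma\le n/(n-1)$.*

*Proof.* If Ascent fails on such a scale, then $m=3$ and $p=q=1$. So Case 1 of Section 3.1 applies, with $c=0$, and (3) gives $\sigma>1+1/t\ge1+1/k$.

Conversely, let $\sigma>(k+1)/k$. Take $c=0$ and $b>\max\{k^2,k\sigma\}$. Then $k+1<H(k)/\sigma<b+k$. Choose $w$ slightly above $H(k)$, rescale as before, and apply Lemma 5. ∎

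## 4 Safe Scales

We now exchange the roles of the skills and the scale. We use the following theorem of Kukushkin [9]; see also [5].

> Let $X_1,\dots,X_n$ be nonempty finite sets of reals, and let each $\phi_i:\sum_{j\ne i}X_j\to X_i$ be nonincreasing. Then some $x\in\prod_iX_i$ satisfies $x_i=\phi_i\big(\sum_{j\ne i}x_j\big)$ for all $i$.

**Theorem 7.** *For a scale and a number $n\ge2$, the following are equivalent.*

1. *The scale is safe for $n$ players.*
2. *A pure Nash equilibrium exists for every vector of $n$ skills, even if the cost $s_if_q$ is replaced by an arbitrary function $\Lambda(s_i,f_q)$.*
3. $f_{Q-1}f_Q\le(n-1)f_1\big((n-2)f_1+f_2\big)$.

*Under these conditions and with product costs, Ascent outputs a pure Nash equilibrium.*

*Proof.* Put $\beta=(k-1)f_1$. The two smallest amounts that a player can face are $\eta_1=\beta+f_1$ and $\eta_2=\beta+f_2$. Condition (3) reads $f_{Q-1}f_Q\le\eta_1\eta_2$. Clearly, (2) implies (1).

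**(3) implies (2).** Any two amounts $y<y'$ that a player can face satisfy $yy'\ge\eta_1\eta_2\ge f_qf_{q+1}$ for all $q<Q$. By Lemma 1(2), the gain in payment $d_q/H_q(y)$ is nonincreasing over these amounts. So, whatever the costs, the smallest best-response is nonincreasing in $y$, and Kukushkin's theorem applies.

Moreover, Ascent cannot fail. If it did, Lemma 3 would give $Z\ge\eta_1$ and $t\ge Z+d_q\ge\eta_2$, so that $\eta_1\eta_2\le Zt<f_{Q-1}f_Q$.

**(1) implies (3).** Put $a=f_{Q-1}$, $b=f_Q$ and $H=H_{Q-1}$, and suppose $ab>\eta_1\eta_2$. Then $Q\ge3$, so $a\ge f_2$. Choose values with
$$H(\eta_2)<v_1<H(\eta_1),\qquad H_1(a+\beta)<v_2<\min\{H_1(b+\beta),\,H_2(a+\beta)\},$$
and $v_i<f_2$ for $i\ge3$. Both intervals are nonempty, by Lemma 1(2) and since $H_1(y)<H_2(y)$ for $y>0$.

Suppose there is an equilibrium. Since $H_1\ge f_2$, players $3,\dots,n$ choose quality 1, and together they pay $\beta$. Let players 1 and 2 choose $q$ and $p$, respectively.

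- *$q=Q$.* Since $v_2<H_1(b+\beta)$, we have $p=1$. So player 1 faces $\eta_1$ and moves down.

- *$q=Q-1$.* The bounds on $v_2$ force $p=2$. So player 1 faces $\eta_2$ and moves up.

- *$q\le Q-2$.* Since $(f_q+\beta)(a+\beta)\ge f_1f_2$, we have $H_1(f_q+\beta)\le H_1(a+\beta)<v_2$. So $p\ge2$, and player 1 faces $y=f_p+\beta\ge\eta_2$. Let $T=y+f_q$. Since she does not move up,
$$\eta_2+a+b+\frac{ab}{\eta_2}=H(\eta_2)<v_1\le H_q(y)\le T+a+\frac{ab}{\eta_2}.$$
Hence $T>b+\beta+f_2$. Since player 2 does not move down,
$$v_2\ge H_{p-1}(f_q+\beta)=T+f_{p-1}+\frac{f_{p-1}f_p}{f_q+\beta}>b+\beta+f_2+f_1+\frac{f_1f_2}{b+\beta}=H_1(b+\beta).$$
This contradicts the choice of $v_2$.

So the scale is not safe. ∎

## 5 $\mathcal{NP}$-Completeness at the Thresholds

The problem ∃PNE WITH PROPORTIONAL ALLOCATION AND ARBITRARY PLAYERS [11] asks whether a given game has a pure Nash equilibrium. The input consists of the skills and the scale, as rationals in binary. Under the condition of Theorem 4 or Theorem 7, the answer is always yes. An exponentially small relaxation makes the problem hard.

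**Theorem 8.** *∃PNE WITH PROPORTIONAL ALLOCATION AND ARBITRARY PLAYERS is $\mathcal{NP}$-complete, under either mandatory or voluntary participation, even if $\sigma\le\rho_n+2^{-n}$. Under mandatory participation, one may require in addition that*
$$f_{Q-1}f_Q\le(1+2^{-n})\,(n-1)f_1\big((n-2)f_1+f_2\big).$$

*Proof.* Membership in $\mathcal{NP}$ is clear. We reduce from SUBSET SUM [6]. We are given positive integers $w_1,\dots,w_k$, with $k\ge2$ and sum $W$, and an integer $0<D<W$. The question is whether some subset sums to $D$.

**The game.** Put $n=k+1$, $\varepsilon=2^{-n-2}$, $c=1-\varepsilon$, and
$$g_j=1-\frac{\varepsilon}{W}(w_{j+1}+\dots+w_k)\qquad(0\le j\le k).$$
So $c=g_0<\dots<g_k=1$. The scale is $(g_0,\dots,g_k,k^2)$; for voluntary participation, prepend $0$. The top threshold is $H(y)=(y+1)(y+k^2)/y$. It strictly decreases on $[0,k]$, down to its minimum $(k+1)^2$. Define
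$$Y=\sum_{j=1}^kg_{j-1}+\frac{\varepsilon D}{W},\qquad R=k^2+Y,\qquad\Gamma_j(T)=T\left(1+\frac{g_{j-1}}{T-g_j}\right)\quad(j\in[k]).$$
Note that $1\le kc<Y<k$, and that $\Gamma_j$ is the function $G$ for the move from $g_{j-1}$ to $g_j$.

There is a *leader*, with value $v_0=H(Y)$. There are also *item players* $j\in[k]$, with values $v_j=\Gamma_j(R)$. The construction takes polynomial time. For each $j\in[k]$,
$$\frac{(k+1)^2}{k}<k^2+1<R<v_j\le\frac{R^2}{R-1}<\frac{(k^2+k)^2}{k^2+k-1}<(k+1)^2<v_0. \tag{4}$$

**From an equilibrium to a subset.** Fix an equilibrium. By (4), no item player pays $k^2$.

Suppose the leader does not pay $k^2$ either. A player paying $0$ has threshold at most $k+c$, so by (4) there is no such player. Then everybody faces some $y\in[1,k]$. A player paying less than $1$ has threshold at most $(y+1)^2/y\le(k+1)^2/k$, so by (4) there is no such player either. Hence everybody pays $1$. But then the leader moves up, since $H(k)<v_0$.

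So the leader pays $k^2$. She faces some $y\le k$ with $H(y)\le H(Y)$. Hence $y\ge Y$, and the total effort satisfies $T\ge R$. If item player $j$ pays $g_p$ with $p\ge j$, then Lemma 1 gives
$$\Gamma_j(R)=v_j\ge\Gamma_p(T)\ge\Gamma_j(T)\ge\Gamma_j(R).$$
This forces $p=j$ and $T=R$. So each item player $j$ pays at most $g_j$. Since $y\ge Y>\sum_jg_{j-1}$, some $j$ pays exactly $g_j$. Therefore $T=R$ and $y=Y$.

Suppose item player $j$ pays some $x<g_{j-1}$, and let $x^+\le g_{j-1}$ be the next effort on the scale. Her threshold for moving up is
$$R\left(1+\frac{x^+}{R-x}\right)<R\left(1+\frac{g_{j-1}}{R-g_j}\right)=v_j,$$
a contradiction. So each $j$ pays $g_{j-1}$ or $g_j$. Since $g_j-g_{j-1}=\varepsilon w_j/W$ and $y=Y$, the set $\{j: j\text{ pays }g_j\}$ has weight $D$.

**From a subset to an equilibrium.** Let $S$ have weight $D$. Let the leader pay $k^2$, and let item player $j$ pay $g_j$ if $j\in S$ and $g_{j-1}$ otherwise. The total effort is $R$.

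The values of the leader and of the players in $S$ equal their thresholds for moving down. So they play best-responses, by Lemma 1(1). For $j\notin S$, the threshold for moving up is $\Gamma_j(R+g_j-g_{j-1})>v_j$. If $j\ge2$, her threshold for moving down is $\Gamma_{j-1}(R)<v_j$. If $j=1$, it is $R<v_1$ under voluntary participation, and there is no lower effort under mandatory participation. So this is an equilibrium.

**Distance from the thresholds.** Put $K=k^2+k$, so that $R<K$ and $\rho_n=(1+1/k)(1-1/K)$. We have $v_0=R(1+1/Y)$, and $v_j\ge R^2/(R-c)$ for $j\in[k]$. By (4), $v_0$ is the largest value, so
$$\sigma\le\left(1+\frac1{kc}\right)\left(1-\frac cK\right)=\rho_n+\frac{\varepsilon}{kc}+\frac{\varepsilon}{K}\le\rho_n+2\varepsilon.$$
Under mandatory participation, $f_{Q-1}f_Q=k^2$ and $kf_1((k-1)f_1+f_2)\ge k^2c^2$. Finally, $c^{-2}\le1+4\varepsilon=1+2^{-n}$. ∎

Proportional allocation is *player-invariant*: players who choose the same quality receive the same payment. So Theorem 8 also gives the other half of the conjecture in [11, Open Problem 5]. Deciding existence is $\mathcal{NP}$-complete for player-invariant payments, when payments and costs can be evaluated in polynomial time.

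The hardness in Theorem 8 is weak. For integer efforts, one can try each total $T\le nf_Q$. Lemma 1 lists the efforts that each player may pay in an equilibrium with total $T$. Dynamic programming then decides whether such efforts can add up to $T$.

## 6 Open Problems and Directions for Further Research

1. Characterize the safe skill vectors for the costs $s_if_q^{\gamma}$, with $\gamma>1$. Theorem 7 shows that its condition on the scale guarantees existence for any costs. In contrast, the computation of $\rho_n$ uses linearity.
2. Decide whether best-response dynamics reach an equilibrium whenever $\sigma\le\rho_n$. Ascent is a centralized procedure and does not answer this.
3. Find the threshold on the spread when the ratios $f_{q+1}/f_q$ of positive efforts are bounded by a constant. Lemma 5 uses a top ratio above $(n-1)^2$.
4. Extend the characterizations to several proposals with time constraints, as in [3].

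## References

[1] M. Bichler, A. Ghosh and R. Sahitaj. Computing equilibria in discrete Tullock contests. arXiv:2612.35232, 2026.

[2] V. Bilò, M. Mavronicolas, P. G. Spirakis and D. Windisch. Mixed Nash equilibria in discrete Tullock contests. *Proceedings of SAGT 2025*. doi:10.1007/978-3-032-03639-1_3.

[3] G. Birmpas, L. Kovalchuk, P. Lazos and R. Oliynykov. Parallel contests for crowdsourcing reviews: existence and quality of equilibria. arXiv:2202.04064, version of May 2022.

[4] A. Dixit. Strategic behavior in contests. *American Economic Review* 77(5):891–898, 1987.

[5] P. Dubey, O. Haimanko and A. Zapechelnyuk. Strategic complements and substitutes, and potential games. *Games and Economic Behavior* 54(1):77–94, 2006.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[7] Y. He, F. Yao, Y. Yu, X. Qiu, M. Li and H. Xu. The complexity of Tullock contests. arXiv:2412.06444, 2024.

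[8] D. Klunover and J. Morgan. A note on contests with a constrained choice set of effort. arXiv:1809.04436, version of December 2019.

[9] N. S. Kukushkin. A fixed-point theorem for decreasing mappings. *Economics Letters* 46(1):23–26, 1994.

[10] G. Tullock. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*, pp. 97–112. Texas A&M University Press, 1980.

[11] M. Mavronicolas and P. G. Spirakis. The contest game for crowdsourcing reviews. arXiv:2302.14701, 2023.

[12] W. Novshek. On the existence of Cournot equilibrium. *Review of Economic Studies* 52(1):85–98, 1985.
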